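# On Learning DNF Formulas of Small Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *exposure* of a DNF formula is the maximum, over all assignments, of the number of variables whose flip turns some false term true. Aizenstein, Blum, Khardon, Kushilevitz, Pitt and Roth showed that read-$k$ satisfy-$j$ formulas have exposure at most $2kj$, and used this as one step in learning them for $kj=O(\log n/\log\log n)$. We ask whether small exposure is by itself enough for learning, and show that it is. Formulas with $s$ terms and exposure $d$ are exactly learnable from membership and equivalence queries in time $\mathrm{poly}(n,s,2^d)$ with circuits as hypotheses, and in time $\mathrm{poly}(n,s)\,d^{O(d)}$ with DNF hypotheses. No bound is needed on the occurrences of a variable, the overlap of the terms, or their length. In particular, read-$k$ satisfy-$j$ DNF is learnable in polynomial time for $kj=O(\log n)$.

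**Keywords:** DNF, exact learning, sensitivity, self-correction.

## 1 Introduction

Most subclasses of DNF that are known to be learnable with queries are defined by a global restriction: few terms, few occurrences of each variable, or a second short representation as a CNF formula or an automaton. In this paper we consider a restriction that concerns only the immediate neighbors of an assignment.

The restriction comes from the work of Aizenstein, Blum, Khardon, Kushilevitz, Pitt and Roth [ABK+98] on read-$k$ satisfy-$j$ (R$k$S$j$) DNF. In such a formula each variable occurs at most $k$ times and no assignment satisfies more than $j$ terms. For an assignment $a$, they consider the set $Y(a)$ of indices $i$ such that flipping the $i$th bit of $a$ satisfies a term that $a$ does not satisfy. Their central lemma is that $|Y(a)|\le 2kj$. We call $\max_a|Y(a)|$ the *exposure* of the formula, and ask:

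> Is the conclusion of this lemma, with no other assumption, enough to learn a DNF formula?

The algorithm of [ABK+98] does not settle this, since it uses the R$k$S$j$ condition twice more. It searches for an assignment that satisfies few terms, at a cost exponential in $j$. It also needs the short terms to involve so few literals that all small sets of them can be enumerated. Small exposure provides neither property. Even at exposure 2, a variable may occur in almost all terms and an assignment may satisfy all of them.

We show (Theorem 10) that the answer is yes. Formulas with $s$ terms and exposure $d$ are exactly learnable in time $\mathrm{poly}(n,s,2^d)$, using membership queries and at most $s+1$ equivalence queries. This is polynomial for $d=O(\log n)$. Two special cases (Corollary 11) are:

- R$k$S$j$ DNF with $kj=O(\log n)$, an extension suggested at the end of Section 5 of [ABK+98];
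- polynomial-size DNF in which every assignment is within distance one of $O(\log n)$ terms, with no restriction on the occurrences of variables.

The hypotheses in Theorem 10 are circuits. With DNF hypotheses, as in [ABK+98], we obtain time $\mathrm{poly}(n,s)\,d^{O(d)}$ (Theorem 12). Thus the main theorem of [ABK+98], with its protocol and its range $O(\log n/\log\log n)$, holds under the exposure bound alone.

We also show that the exponent is governed by a smaller parameter that does not depend on the representation. If every negative example has at most $\sigma\le d$ positive neighbors, then time $\mathrm{poly}(n,s)(2d/\sigma)^{O(\sigma)}$ suffices. Here $d$ may bound either the exposure or the length of the terms (Theorem 14).

The model is Angluin's [Ang88]. A *membership query* returns the value of the target $F$ on an assignment chosen by the learner. An *equivalence query* presents a hypothesis, and returns either "yes" or an assignment on which the hypothesis and $F$ differ. The learner is randomized, is given the bounds on the parameters of $F$, and must find a hypothesis equivalent to $F$ with probability at least $1-\delta$. Hypotheses are ordinary circuits or formulas and have no access to the oracles.

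Section 2 compares these results with earlier ones, and Section 3 fixes notation. Section 4 gives the basic properties of exposure. Section 5 presents and analyzes the algorithms. Section 6 exhibits formulas of logarithmic exposure that have neither small CNF formulas nor small automata. Section 7 records the sources of the techniques.

## 2 Related results

**Few terms.** Blum and Rudich [BR95] learn $k$-term DNF in time $\mathrm{poly}(n,2^k)$. Alman, Nadimpalli, Patel and Servedio [ANPS25] improve this to $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$. A $k$-term formula has exposure at most $k$, and on this subclass their bound is better than ours. However, a formula of exposure 1 can require exponentially many terms.

**Satisfy-$j$ DNF.** Algorithms for multiplicity automata learn satisfy-$j$ DNF in time $\mathrm{poly}(n)s^{O(j)}$ [BCV96, BBB+00]. To our knowledge, this bound and that of [ABK+98] are the best published bounds for R$k$S$j$ DNF. Neither is polynomial for, say, $k=3$ and $j=\log n$. The second case of Corollary 11 shows that $s^{O(j)}$ can be replaced by $\mathrm{poly}(s,2^j)$ when almost satisfied terms are counted together with the satisfied ones.

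**Small CNF.** Bshouty [Bsh95] learns any function in time polynomial in its DNF and CNF sizes. He also learns polynomial-size DNF formulas that have a CNF with clauses of length $O(\log n)$. Theorem 15 shows that logarithmic exposure does not give a polynomial bound on CNF size or on automaton size.

**Low sensitivity.** Gopalan, Nisan, Servedio, Talwar and Wigderson [GNS+16] reconstruct a function of sensitivity $r$ from its values on a Hamming ball, and self-correct it, in time $n^{O(r)}$. They assume that both positive and negative examples have low sensitivity. Small exposure bounds the sensitivity of negative examples only, and a positive example may have sensitivity $n$. Moreover, for $r=\log n$ we need cost $\mathrm{poly}(n)2^{O(r)}$ in place of $n^{O(r)}$.

## 3 Preliminaries

A term is a consistent set of literals, identified with their conjunction. A DNF formula is a set of terms, identified with their disjunction. The *indices* of a term are those of its variables. We write $f\le g$ if $f$ implies $g$, and call a term $t\le f$ an *implicant* of $f$. For a term $S$, the function $f|_S$ is obtained from $f$ by making the literals of $S$ true.

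The assignment $\mathit{flip}(a,i)$ differs from $a$ exactly in bit $i$, and is a *neighbor* of $a$. For a positive example $y$ of $F$, the term $\mathit{sensitive}(y)$ consists of the literals true at $y$ whose flip makes $F$ false. It is contained in every term of $F$ that $y$ satisfies.

A set $A\subseteq\{0,1\}^m$ is *$r$-stable* if each of its points has at most $r$ neighbors outside $A$. A function $f$ has *0-sensitivity at most $r$* if $f^{-1}(0)$ is $r$-stable. This property is preserved when variables are fixed. The satisfying assignments of a term with at most $r$ literals form an $r$-stable set.

Probabilities, expectations and norms on the cube refer to the uniform distribution. Logarithms are binary, and the parameters $s,d,r,\sigma$ are positive integers. A *parity* is a function $\chi(y)=(-1)^{\sum_{i\in I}y_i}$. Multiplying out a term expresses it as a combination of parities whose coefficients have absolute values summing to 1.

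Besides Chernoff bounds, we use two standard results.

**Hypercontractivity** (see [OD14, Chapter 9]). Let $T_\rho v(y)$ be the expectation of $v$ after each bit of $y$ is flipped independently with probability $(1-\rho)/2$. If $q\ge2$ and $0\le\rho\le(q-1)^{-1/2}$, then $\|T_\rho v\|_q\le\|v\|_2$.

**Finding heavy parities** [GL89, KM93]. Given query access to $v:\{0,1\}^m\to[-1,1]$, one can compute a list of parities in time $\mathrm{poly}(m,1/\theta,\log(1/\beta))$. With probability at least $1-\beta$, the list contains every $\chi$ with $|\mathbf E[v\chi]|\ge\theta$, and all its members satisfy $|\mathbf E[v\chi]|\ge\theta/2$.

## 4 Properties of formulas with small exposure

**Definition 1** *For a DNF formula $F$ and an assignment $a$, let $Y(a)$ be the set of indices $i$ such that some $t\in F$ has $t(a)=0$ and $t(\mathit{flip}(a,i))=1$. Such a term is* almost satisfied *by $a$. The* exposure *of $F$ is $\max_a|Y(a)|$.*

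If every two terms conflict on at least three variables, the exposure is at most 1. The formula with the $n$ terms $\bigwedge_{l\ne i}\overline{x_l}$ has exposure 2, although the all-zero assignment satisfies every term. Exposure is subadditive under disjunction. Hence the disjunction of any $O(\log n)$ formulas of these kinds, on arbitrarily overlapping sets of variables, has exposure $O(\log n)$.

**Property 2** *If $F$ has exposure at most $d$, then every set $H\subseteq F$ of its terms, including $F$ itself, has 0-sensitivity at most $d$.*

**Proof:** If $H(a)=0$ and $H(\mathit{flip}(a,i))=1$, then $i\in Y(a)$. ■

Several of our arguments use the following experiment, which we call a *$p$-pass*. Each of $n$ indices is skipped independently with probability $p$, and the other indices are visited one at a time in uniformly random order.

**Lemma 3** *Suppose that at each moment of a $p$-pass some of the unvisited indices are marked, and that the marked set is determined by the sequence of visits so far. Call the pass* clean *if it never visits a currently marked index.*

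*(a) If there are never more than $r$ marked indices, the pass is clean with probability at least $p^r$.*

*(b) The probability that the pass is clean and has at least $r$ marked indices at every moment is at most $p^r$.*

**Proof:** If $r>n$, then (a) follows from the case $r=n$, and the event in (b) is empty. So assume $r\le n$.

Generate the pass by choosing a binomial variable $N$ with parameters $n,p$ and an independent random permutation, and visiting the first $n-N$ indices. When $m$ indices are unvisited, the next visit is uniform among them. Given $N$, the probability in (a) is therefore at least, and the probability in (b) at most,

$$\prod_{m=N+1}^{n}\max\Big(0,\,1-\frac rm\Big)=\binom Nr\Big/\binom nr .$$

The expectation of the right-hand side is $p^r$. ■

**Corollary 4** *Let $A$ be $r$-stable, let $x\in A$, and let $x'$ be any assignment. Choose each bit of $y$ independently, from $x$ with probability $p$ and from $x'$ otherwise. Then $\Pr[y\in A]\ge p^r$. In particular, $A$ contains at least a $2^{-r}$ fraction of the cube.*

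**Proof:** Start at $x$ and make a $p$-pass, copying the bit of $x'$ at each visited index. While the current point is in $A$, mark the unvisited indices whose flip would leave $A$; otherwise mark nothing. A clean pass ends in $A$, so Lemma 3(a) applies. For the last statement, take $p=1/2$ and let $x'$ be the complement of $x$. ■

## 5 The Learning Algorithm

The algorithm (Figure 1) maintains a hypothesis that implies $F$. After each counterexample it covers an entire new term of $F$, using two procedures.

The procedure *sweep* looks for a *stem*, that is, a subset $S$ of a term $t$ satisfied by the counterexample, such that $t\setminus S$ has at most $r=O(d+\log s)$ literals. The rest of $t$ is then a short implicant of $F|_S$.

Trying all $n^{O(r)}$ possibilities for this implicant would be too expensive. The procedure *cover* instead builds a single circuit that implies $F|_S$ and is implied by all of its short implicants, without identifying any of them.

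```
Algorithm Learn-Exposure:

1. Let h be the constant 0, and let r = 2d + ⌈log 2s⌉.
2. Ask an equivalence query with h. If the answer is "yes", output h.
   Otherwise let a be the counterexample.
3. Repeat R = ⌈2^(d+1) ln(2s/δ)⌉ times:
      S ← sweep(a, 1/2)
      h ← h ∨ (S ∧ cover(F|S, r))
4. Go to 2. (Give up after s+1 equivalence queries.)
```

Figure 1: The algorithm *Learn-Exposure*

### 5.1 Finding a stem

The procedure $\mathit{sweep}(a,p)$ starts with $y=a$ and makes a $p$-pass. On visiting $i$, it replaces $y$ by $\mathit{flip}(y,i)$ if that assignment is positive. At the end it returns $\mathit{sensitive}(y)$. It uses at most $2n$ membership queries.

The sweep should last long enough to separate the terms that $a$ satisfies, but it should not enter any other term. The two parts of Lemma 3 control these two requirements.

**Lemma 5** *Let $F$ have at most $s$ terms and exposure at most $d$. Let $F(a)=1$ and $0<p<1$. With probability at least $p^d/2$, the output $S$ of $\mathit{sweep}(a,p)$ is contained in a term $t\in F$ such that $t(a)=1$ and*

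$$|t\setminus S|\le 2d+\frac{\log 2s}{\log(1/p)} .$$

**Proof:** Let $G$ consist of the terms that $a$ satisfies, and let $H=F\setminus G$. Consider the *ideal* sweep, which makes the same random choices but queries $G$ in place of $F$. Below, $y$ denotes its current point, so $G(y)=1$ throughout.

Let $\mathcal E$ be the event that the ideal sweep never visits an index $i$ with $H(\mathit{flip}(y,i))=1$. Until such a visit occurs we have $H(y)=0$, so by Property 2 there are at most $d$ such indices. Marking them until that time, Lemma 3(a) gives $\Pr[\mathcal E]\ge p^d$. On $\mathcal E$ the real and ideal sweeps coincide, and the final point has $H(y)=0$.

Now fix $t\in G$. Call an index $i$ of $t$ *loose* at a given moment if $t(y)=1$ and $G(\mathit{flip}(y,i))=1$. Let $B$ be the set of indices flipped so far. A term of $G$ is true at $y$ exactly when it has no index in $B$. Thus $i$ is loose exactly when $t$ avoids $B$ and some term of $G$ avoids $B\cup\{i\}$.

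Since $B$ only grows, an index that is loose now was loose at all earlier moments. A visit to a loose index flips it and falsifies $t$ permanently. It follows that loose indices are unvisited. It also follows that, if $t$ has at least $\ell\ge1$ loose indices at the end, then it had at least $\ell$ at every moment and no loose index was ever visited. By Lemma 3(b), this has probability at most $p^\ell$.

Take $\ell=d+\lceil\log(2s)/\log(1/p)\rceil$, so that $sp^\ell\le p^d/2$. By a union bound over $G$, with probability at least $p^d/2$ the event $\mathcal E$ holds and every term of $G$ ends with at most $\ell-1$ loose indices.

In that case choose $t\in G$ true at the final $y$. Then $S=\mathit{sensitive}(y)\subseteq t$. If $i$ is an index of $t\setminus S$, then $\mathit{flip}(y,i)$ satisfies $G$ or $H$. The first alternative holds for at most $\ell-1$ such indices, and the second for at most $d$. ■

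### 5.2 Covering the short implicants

**Definition 6** *An* $r$-cover *of $f$ is a circuit $h\le f$ such that $t\le h$ for every implicant $t$ of $f$ with at most $r$ literals.*

Throughout this subsection, $f$ is any function of $m$ variables with 0-sensitivity at most $r$. It need not have a small DNF. Let $t$ be either an implicant of $f$ with at most $r$ literals or the constant 0. The term $t$ appears only in the analysis. Put

$$\mathrm{err}(g)=\Pr[g=1,\ f=0]+\Pr[g=0,\ t=1],\qquad \epsilon=2^{-250r}.$$

We begin with a circuit of small error, and wish to obtain the right answer on a given input $x$. To do so we fix the variables to their values in $x$, one at a time. Fixing a variable at most doubles the error. The procedure *correct* reduces the error again, but enlarges the circuit. The procedure *compress* gives up part of this gain and returns the circuit to a fixed size. The costs of the $m$ stages therefore add.

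**Claim 7** *There is a randomized procedure* correct *that takes a circuit $g$, makes no queries, and outputs a circuit $\varphi$ in time $\mathrm{poly}(|g|,m,2^r,\log(1/\beta))$. If $\mathrm{err}(g)\le\epsilon$, then $\mathrm{err}(\varphi)\le\epsilon^4$ with probability at least $1-\beta$.*

**Proof:** Let $k=100r$. A *noise vector* has independent bits, each equal to 1 with probability $1/k$. Define random circuits by $M_0=g$ and

$$M_i(y)=\mathrm{Maj}\big(M^{1}_{i-1}(y\oplus z^1),\ M^{2}_{i-1}(y\oplus z^2),\ M^{3}_{i-1}(y\oplus z^3)\big),$$

where the three copies of $M_{i-1}$ and the three noise vectors are all independent. The output $\varphi$ is the majority of $O(m+\log(1/\beta))$ independent copies of $M_k$. Since $M_k$ contains $3^k$ copies of $g$, the time bound holds.

Let $v$ be the indicator of the set of points counted by $\mathrm{err}(g)$, so that $\|v\|_2^2\le\epsilon$. Let $T=T_{1-2/k}$. Let $(A,c)$ be either $(f^{-1}(0),0)$ or $(t^{-1}(1),1)$. In both cases $A$ is $r$-stable. We show by induction that for all $y\in A$,

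$$\Pr[M_i(y)\ne c]\le \frac1{100}+\Big(\frac32\Big)^iT^iv(y).\tag{1}$$

For $i=0$ the left-hand side equals $v(y)$. Let $i>0$. By Corollary 4, a noise vector takes $y$ out of $A$ with probability at most $1-(1-1/k)^r\le1/100$. Hence the three arguments of the majority are wrong independently, each with probability

$$q\le\frac1{50}+\Big(\frac32\Big)^{i-1}T^iv(y).$$

Their majority is wrong with probability $3q^2-2q^3$. This polynomial is increasing on $[0,1]$, has derivative at most $3/2$, and is less than $1/100$ at $q=1/50$. This proves (1).

Let $K=4(3/2)^k\le2^{61r}$, and call $y$ *bad* if $T^kv(y)>1/K$. We have $T^k=T_\rho$ with $\rho\le e^{-2}<1/\sqrt{15}$. By Markov's inequality and hypercontractivity, the fraction of bad points is at most

$$K^{16}\,\|T_\rho v\|_{16}^{16}\le 2^{976r}\epsilon^8\le\epsilon^4 .$$

If $y\in A$ is not bad, (1) gives $\Pr[M_k(y)\ne c]\le0.26$, and so $\Pr[\varphi(y)\ne c]\le\beta2^{-m}$. Thus, with probability at least $1-\beta$, only bad points contribute to $\mathrm{err}(\varphi)$. ■

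**Claim 8** *There is a randomized procedure* compress *that, given query access to a boolean function $\varphi$, runs in time $\mathrm{poly}(m,2^r,\log(1/\beta))$. It outputs a circuit $g$ whose size is bounded by a fixed polynomial in $m$ and $2^r$. With probability at least $1-\beta$, the following holds for all choices of $f$ and $t$ simultaneously: if $\mathrm{err}(\varphi)\le\epsilon^4$, then $\mathrm{err}(g)\le\epsilon/2$.*

**Proof:** Put $\psi=1-\varphi$, $\tau=\epsilon/16$ and $\theta=\tau^2$. The procedure maintains a function $\mu:\{0,1\}^m\to[0,1]$, initially 0. Let $g$ always denote the indicator of the event $\mu\le\tau$.

A *test* is a parity, the negative of a parity, or the current $g$. In each round we either find a test $u$ with $\mathbf E[(\psi-\mu)u]\ge\theta/2$, or conclude that

$$\mathbf E[(\psi-\mu)u]\le\theta\quad\text{for every test }u.\tag{2}$$

This is done by finding the heavy parities of $\psi-\mu$, and by estimating their coefficients and $\mathbf E[(\psi-\mu)g]$ to within $\theta/4$. If no test is found, we output $g$. Otherwise we replace $\mu$ by $\mu+\theta u/2$, truncated to $[0,1]$.

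Truncation does not increase the distance to $\psi$, and

$$\mathbf E\big[(\psi-\mu-\theta u/2)^2\big]\le\mathbf E\big[(\psi-\mu)^2\big]-\theta^2/2+\theta^2/4 .$$

Initially $\mathbf E[(\psi-\mu)^2]\le1$. So if all searches and estimates succeed, there are at most $4/\theta^2$ updates. We never allow more updates than this, and choose the confidence in each round so that the total failure probability is at most $\beta$.

All values of $\mu$ are multiples of $\theta/2$. A circuit computes $\mu(y)$ by replaying the updates in order. Each update needs only the previous value of $\mu(y)$ and at most one parity of $y$. Therefore $g$ has size $\mathrm{poly}(m,1/\theta)$, whatever the complexity of $\varphi$.

Suppose now that (2) holds and that $\mathrm{err}(\varphi)\le\epsilon^4\le\theta$. The test $g$ gives $\mathbf E[\psi g]\le\mathbf E[\mu g]+\theta\le\tau+\theta$. Hence

$$\Pr[g=1,\ f=0]\le\mathbf E[\psi g]+\Pr[\varphi=1,\ f=0]\le\tau+2\theta .$$

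The parity tests and the expansion of $t$ give $\mathbf E[\mu t]\le\mathbf E[\psi t]+\theta\le2\theta$. Since $\mu>\tau$ wherever $g=0$,

$$\Pr[g=0,\ t=1]\le2\theta/\tau=2\tau .$$

Altogether $\mathrm{err}(g)\le5\tau<\epsilon/2$. ■

```
Procedure evaluate(g_0, x):

1. For i = 1, ..., m:
      g'  ← g_(i-1) with variable i fixed to the i-th bit of x
      g_i ← compress(correct(g'))
2. Output the constant g_m.
```

Figure 2: The procedure *evaluate*

**Lemma 9** *There is a procedure $\mathit{cover}(f,r)$ that uses membership queries to $f$ and runs in time $\mathrm{poly}(m,2^r,\log(1/\beta))$. If $f$ has 0-sensitivity at most $r$, it outputs an $r$-cover of $f$ with probability at least $1-\beta$.*

**Proof:** The case $m=0$ takes one query, so let $m\ge1$. Compute $g_0=\mathit{compress}(f)$ with failure probability $\beta/2$. These are the only queries to $f$. Since $\mathrm{err}(f)=0$, we may assume that $\mathrm{err}(g_0)\le\epsilon/2$ for every choice of $t$.

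Consider the procedure of Figure 2, in which each of the $2m$ calls has failure probability $\beta2^{-m}/(4m)$. The queries of *compress* are answered by the circuit that *correct* produces. Every $g_i$ obeys the size bound of Claim 8, so the total time is $\mathrm{poly}(m,2^r,\log(1/\beta))$.

Fix an $x$ that either is negative or satisfies an implicant with at most $r$ literals. In the first case let $t=0$, and in the second let $t$ be that implicant. At stage $i$, measure the error with respect to the restrictions of $f$ and $t$ by the first $i$ bits of $x$. These restrictions still satisfy the assumptions of this subsection.

If $\mathrm{err}(g_{i-1})\le\epsilon/2$, then $\mathrm{err}(g')\le\epsilon$. Claims 7 and 8 then give $\mathrm{err}(g_i)\le\epsilon/2$, unless one of the two calls fails. At stage $m$ the cube consists of the single point $x$, and an error less than 1 means that $g_m=f(x)$. Thus *evaluate* is wrong on $x$ with probability at most $\beta2^{-m}/2$.

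Choose the random bits of *evaluate* once and fix them. With probability at least $1-\beta/2$ they work for all such $x$ together. We now have a deterministic computation on input $x$, which the standard simulation converts into a circuit with polynomial overhead. This circuit is an $r$-cover. ■

### 5.3 Final analysis

**Theorem 10** *Let $F$ be a DNF formula on $n$ variables with at most $s$ terms and exposure at most $d$. The algorithm* Learn-Exposure *runs in time $\mathrm{poly}(n,s,2^d,\log(1/\delta))$ and asks at most $s+1$ equivalence queries. With probability at least $1-\delta$ it outputs a circuit equivalent to $F$.*

**Proof:** By Property 2, every $F|_S$ has 0-sensitivity at most $d\le r$. Run each of the at most $sR$ calls to *cover* with $\beta=\delta/(2sR)$. With probability at least $1-\delta/2$ all of them succeed. In that case $h\le F$ throughout, and every counterexample is positive.

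Consider a positive counterexample $a$. By Lemma 5, each sweep has probability at least $2^{-d-1}$ of returning a subset $S$ of a term $t\in F$ with $t(a)=1$ and $|t\setminus S|\le r$. The probability that all $R$ sweeps fail is at most $\delta/(2s)$.

For a successful sweep, $t\setminus S$ is an implicant of $F|_S$ with at most $r$ literals. So $t\le h$ after the update. Before the counterexample this was false, because $t(a)=1$ and $h(a)=0$. Hence, with probability at least $1-\delta$, after at most $s$ counterexamples every term of $F$ implies $h$, and $h\equiv F$. The time bound follows from Lemma 9 and $2^r\le4s\cdot4^d$. ■

**Corollary 11** *The following classes are exactly learnable in polynomial time, with circuits as hypotheses:*

*(a) R$k$S$j$ DNF with $kj=O(\log n)$;*

*(b) polynomial-size DNF in which every assignment almost satisfies $O(\log n)$ terms.*

**Proof:** In (a) there are at most $kn$ nonempty terms, and the exposure is at most $2kj$ by [ABK+98, Lemma 4]. In (b), each almost satisfied term contributes exactly one index to $Y(a)$. ■

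### 5.4 DNF hypotheses

For DNF hypotheses we must find the missing literals explicitly. Each of them will cost a factor of $d$, so we use a longer sweep, which leaves fewer of them.

**Theorem 12** *DNF formulas with at most $s$ terms and exposure at most $d$ are exactly learnable in time $\mathrm{poly}(n,s,\log(1/\delta))\,d^{O(d)}$, using membership queries and at most $s+1$ equivalence queries whose hypotheses are DNF formulas.*

**Proof:** We may assume $d\ge2$. Let $w=\lfloor2d+\log(2s)/\log d\rfloor$. On a positive counterexample $a$, run $\mathit{sweep}(a,1/d)$ independently $\lceil2d^d\ln(2s/\delta)\rceil$ times. By Lemma 5, except with probability $\delta/(2s)$, some output $S$ is contained in a term $t\in F$ with $t(a)=1$ and $|t\setminus S|\le w$.

For every output $S$ that $a$ satisfies, we grow a tree of terms with root $S$ and depth at most $w$. Every node $C$ is satisfied by $a$, and is processed as follows.

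1. Query $\lceil2^d\ln(1/\beta)\rceil$ random assignments satisfying $C$. If all are positive, add $C$ to the hypothesis and make it a leaf.
2. Otherwise, if the depth is less than $w$, take a negative assignment $z$ from the sample. As long as some bit of $z$ can be changed to agree with $a$ while keeping $z$ negative, change it.
3. Let $I$ be the set of indices on which $z$ and $a$ still differ. For each $i\in I$, create a child by adding to $C$ the literal of index $i$ that $a$ satisfies.

Flipping any index of $I$ makes $z$ positive, so $|I|\le d$. The tree therefore has at most $2d^w\le4s\,d^{2d}$ nodes.

If $C$ is not an implicant, then by Corollary 4 at least a $2^{-d}$ fraction of its satisfying assignments are negative. Such a $C$ is added with probability at most $\beta$. Take $\beta$ to be $\delta/2$ divided by the bound on the total number of nodes for $s$ counterexamples. Then, with probability at least $1-\delta/2$, only implicants are added.

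Suppose a node $C\subseteq t$ reaches Step 3. The assignment $z$ satisfies $C$ and falsifies $t$, while $a$ satisfies $t$. So $I$ contains an index of $t\setminus C$, and one child is a strictly larger subset of $t$. The node $t$ itself always passes the test in Step 1. Hence the tree rooted at a successful $S$ adds some subset of $t$ to the hypothesis. Each counterexample thus covers a new term, and we conclude as in Theorem 10. ■

### 5.5 Small 0-sensitivity

The 0-sensitivity of a formula can be much smaller than its exposure. To take advantage of this, we shorten the implicants by random restrictions before covering them.

**Lemma 13** *Let $f$ be a function of $m$ variables with 0-sensitivity at most $\sigma$. Let $a$ be an assignment and let $w\ge\sigma$ be an integer. Using membership queries and time $\mathrm{poly}(m,\log(1/\beta))(2w/\sigma)^{O(\sigma)}$, one can compute a circuit $h$ such that, with probability at least $1-\beta$:*

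*(i) $h\le f$;*

*(ii) $t\le h$ for every implicant $t$ of $f$ with $t(a)=1$ and $|t|\le w$.*

**Proof:** Let $p=\sigma/w$ and $r=\lceil6\sigma+\sigma\log(1/p)\rceil$. Choose $L=O(p^{-\sigma}(m+\log(2/\beta)))$ independent sets $W$, each containing every index independently with probability $p$.

For each $W$, let $f_W$ be $f$ with the variables outside $W$ fixed as in $a$. Compute an $r$-cover $h_W$ of $f_W$ by Lemma 9, with failure probability $\beta/(2L)$. Regard $f_W$ and $h_W$ as functions of all $m$ variables. Define $h(x)=0$ if and only if $h_W(x)=0$ for at least $p^\sigma L/2$ of the sets. The time bound follows from $2^r=(2/p)^{O(\sigma)}$.

Assume that all the covers are correct. If $f(x)=0$, Corollary 4 gives $\Pr_W[f_W(x)=0]\ge p^\sigma$, and $f_W(x)=0$ implies $h_W(x)=0$.

If $x$ satisfies a term $t$ as in (ii), then the literals of $t$ with indices in $W$ form an implicant of $f_W$. So $h_W(x)=1$ unless more than $r$ indices of $t$ lie in $W$. This has probability at most

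$$\binom wr p^r\le\Big(\frac{e\sigma}{r}\Big)^r\le2^{-r}\le\frac{p^\sigma}{64}.$$

In both cases the event we have bounded depends only on $W$. A Chernoff bound over the $L$ sets and a union bound over the $2^m$ inputs complete the proof. ■

**Theorem 14** *Let $F$ have at most $s$ terms and 0-sensitivity at most $\sigma$, and let $d\ge\sigma$. Suppose that either $F$ has exposure at most $d$, or every term of $F$ has at most $d$ literals. Then $F$ is exactly learnable, with circuits as hypotheses and at most $s+1$ equivalence queries, in time*

$$\mathrm{poly}(n,s,\log(1/\delta))\,(2d/\sigma)^{O(\sigma)}.$$

**Proof:** If the terms have at most $d$ literals, apply Lemma 13 with $w=d$ to each counterexample, and add the resulting circuit to the hypothesis. It covers every term that the counterexample satisfies.

If the exposure is at most $d$, use *Learn-Exposure* with $p=1-\sigma/(2d)$ in the sweeps. Since $1-u\ge4^{-u}$ for $0\le u\le1/2$, we have $p^d\ge2^{-\sigma}$. So $\lceil2^{\sigma+1}\ln(2s/\delta)\rceil$ sweeps per counterexample suffice.

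Since $\ln(1/p)\ge\sigma/(2d)$, a successful sweep misses at most

$$w=\big\lfloor2d\,(1+\ln(2s)/\sigma)\big\rfloor$$

literals of its term. Discard the outputs $S$ that $a$ does not satisfy. For the others, replace *cover* by Lemma 13, applied to $F|_S$, the remaining bits of $a$, and $w$. Correctness follows as in Theorem 10. The time bound follows from $(2w/\sigma)^\sigma\le2s\,(4d/\sigma)^\sigma$. ■

For example, polynomial-size formulas of polylogarithmic exposure are learnable in polynomial time whenever $\sigma=O(\log n/\log\log n)$. We do not know whether time $\mathrm{poly}(n,s,2^\sigma)$ is possible with no bound on exposure or term length. We also do not know whether Theorem 10 holds with DNF hypotheses.

## 6 Small exposure does not give small CNF or small automata

We now show that the size measures used in earlier algorithms can all be large on one family of logarithmic exposure. The only fact needed about multiplicity automata is the following (see [BBB+00]). Cut the variable order at any place, and form the matrix of function values whose rows are prefixes and whose columns are suffixes. Then the size of the automaton is at least the rank of this matrix.

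**Theorem 15** *For infinitely many $n$ there is a DNF formula on $n$ variables, with at most $n^2$ terms and exposure $O(\log n)$, such that:*

*(a) in every equivalent DNF formula, some variable occurs $\Omega(n/\log n)$ times;*

*(b) every equivalent CNF formula has $n^{\Omega(\log n)}$ clauses;*

*(c) every equivalent multiplicity automaton, over any field and for any variable order, has size $n^{\Omega(\log n)}$.*

**Proof:** Let $q\ge16$ be a power of two, let $j=3\log q$, and let $m=jq$. View the variables $x_1,\dots,x_{2m}$ as the vertices of a complete graph. Partition its edges into perfect matchings $M_1,\dots,M_{2m-1}$, and split each matching into $j$ *groups* of $q$ edges.

For an edge $e$ in a group $P$, let $t_e$ be the term that sets both endpoints of $e$ to 1 and the other $2q-2$ vertices of $P$ to 0. Add a block $u$ of $3\lceil\log2m\rceil$ variables, and let $c_l$ be the binary expansion of $l$ written three times. Define

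$$F=\bigvee_{l}\ \bigvee_{e\in M_l}\ [u=c_l]\wedge t_e .$$

Here $n=\Theta(q\log q)$, and there are fewer than $2m^2\le n^2$ terms.

At most one $c_l$ lies within distance one of $u$. Thus, if $u$ equals no $c_l$, the set $Y$ of the assignment has at most one element. If $u=c_l$, only terms of $M_l$ can be almost satisfied. Two terms in the same group conflict on four variables, so each group contributes at most one index. The exposure is therefore at most $j$.

(a) Set $u=c_1$, and set all vertices outside one group of $M_1$ to 0. The restricted function has $q$ positive examples, no two of them adjacent. Each of them requires its own term, and that term mentions all $2q$ remaining variables.

(b) Set $u=c_1$, and arrange the edges of each group of $M_1$ in $q/2$ pairs. Choose one pair in every group, set the endpoints of the chosen edges to 1, and set all other vertices to 0. This gives $(q/2)^j$ negative examples. Any two of them differ in some group. The smallest subcube containing both then has a point whose ones in that group are exactly the endpoints of one edge, and this point is positive. So no clause of an equivalent CNF is falsified by two of these examples.

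(c) Cut the order so that $m$ vertices lie on each side. Then $m^2$ edges cross the cut, so some $M_l$ has more than $m/2$ crossing edges. At least $j/3$ of its groups have at least $q/4$ crossing edges each. Otherwise the number of crossing edges would be at most $(j/3)q+(2j/3)(q/4)=m/2$.

Select $j/3$ such groups and $q/4$ crossing edges in each, and set $u=c_l$. Consider the prefixes that choose one selected edge in each selected group, set its left endpoint to 1, and set all other left vertices to 0. Define suffixes in the same way using right endpoints. On these rows and columns, $F=0$ exactly when the two choices differ in every selected group.

The matrix of $1-F$ is thus the $(j/3)$-th tensor power of $J-I$, where $J$ and $I$ are the all-ones and identity matrices of order $q/4$. Over any field, $J-I$ has rank at least $q/4-1$. Hence the matrix of $F$ has rank at least $(q/4-1)^{j/3}-1=n^{\Omega(\log n)}$. ■

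## 7 Bibliographic Remarks

The sets $Y(a)$ and the notion of an almost satisfied term are from [ABK+98]. Sweeping a positive example and then taking its sensitive literals goes back to [BR95]. The random order and the word "stem" are from [ANPS25], where the analysis depends on the number of terms. Lemma 5 stops the sweep early and analyzes it in terms of exposure. The density bound in Corollary 4 is due to Simon [Sim83], and similar noise bounds appear in [GNS+16].

Claim 7 is a one-sided, truncated form of the self-corrector of [GNS+16], which also combines recursive majorities with hypercontractivity. The iteration in Claim 8 follows the regularity lemma of Trevisan, Tulsiani and Vadhan [TTV09], with a calibration test as in [GHK+23]. Its one-sided guarantee is close to that of reliable learning [KKM12].

Alternating a learning step with a self-reduction, so that circuits do not grow, is an idea of Impagliazzo and Wigderson [IW01]. Gheorghiu [Ghe27] relearns at prediction time, one block of variables after another, for agnostic learning under the uniform distribution. In Lemma 9 the correction between the learning steps is what yields a guarantee on every input.

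Each group in Section 6 computes the inner function of Rubinstein [Rub95].
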